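# Sharpness of Stratified Bounds on "Probabilities of Causation"

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when stratification extracts everything that covariates and a causal diagram can tell us about the probabilities of causation. Kuroki and Cai (2006) narrowed the Tian-Pearl bounds by applying them within strata and averaging. We give a graphical criterion, checkable in polynomial time, that is necessary and sufficient for these stratified bounds to be sharp. It applies to every ancestral diagram, with any number of pre-exposure covariates and hidden variables, and it allows confounding between exposure and outcome. When the criterion fails, the loss can be as large as possible: the stratified bounds on the probability of necessity can be arbitrarily close to $[0,1]$ while the diagram forces this probability to be arbitrarily close to $1$. This can happen even when no conditional independence involves the outcome. We also give a necessary condition for arbitrary diagrams, and a second class of diagrams in which it is sufficient.

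## 1 Introduction

Courts, physicians and regulators often need to know whether an exposure was responsible for an outcome. Pearl (2000) expressed this question through the probability of necessity ($PN$) and the probability of necessity and sufficiency ($PNS$). Tian and Pearl (2000) derived bounds on both from experimental and observational data, and proved that they are sharp when only the exposure and the outcome are recorded.

Kuroki and Cai (2006) showed that covariates narrow these bounds. They stratified on the covariates, and observed that the same formula can be used for confounders, prognostic factors, instruments and colliders. Mueller, Li and Pearl (2022) stated its validity for arbitrary non-descendants of the exposure, and Deja (2026) studied how far the strata can be merged. The bounds are known to be attainable for a single covariate that accounts for all confounding (see Dawid and Musio, 2022).

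An investigator who has a causal diagram still needs to know whether these bounds are the final answer, since the formula makes no use of the edges that are absent. Sharp bounds for a given diagram and data set can be sought by polynomial programming (Zhang, Tian and Bareinboim, 2022; Duarte et al., 2024), and Bellot (2026) gave a criterion for such programs to reduce to linear ones. These methods do not tell us in which diagrams stratification is already enough. Jonzon et al. (2025) examined the sharpness of covariate-averaged bounds, mainly for instrumental variables, and noted that general graphical criteria appear difficult to formulate. Our aim is to give such a criterion for the probabilities of causation.

The idea is to ask whether the hidden variables can be rearranged so that the mechanism of the outcome knows the subject's stratum. If they can, the two potential outcomes may be coupled freely within each stratum, and the bounds are attained. We show that in ancestral diagrams this is possible whenever certain neighborhoods are nested. If a single nesting relation fails, a rare stratum can be shown to represent the whole population, and stratification loses almost all of the information.

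Section 2 introduces the models and the data. Section 3 states the criterion, examines its consequences, and treats diagrams that are not ancestral. Section 4 gives a numerical example, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminary

Let $X$ be a dichotomous exposure with values $x,x'$, and let $Y$ be a dichotomous outcome with values $y=1$ and $y'=0$. The potential outcomes are $Y_x$ and $Y_{x'}$, and $y_x$ denotes the event $Y_x=y$. Let $S$ be a finite collection of covariates, each having a fixed finite range with at least two values. We write $W=(S,X)$.

A causal diagram $G$ on these variables has arrows, which form no directed cycle, and bidirected arcs. The covariates precede the exposure: $X\to Y$ is the only arrow out of $X$, and there is no arrow out of $Y$. Vertices joined by an arc are *spouses*. A *clique* is a set of pairwise spouses, possibly a single vertex.

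A *model* of $G$ consists of mutually independent hidden variables, each attached to a clique, and a *mechanism* for each vertex. The mechanism gives the value of the vertex as a function of its parents and of the hidden variables attached to it. This is the usual reading of a diagram. It specifies which pairs may be confounded, and leaves the number of hidden variables open.

Let $H$ be $G$ with the arrow $X\to Y$ removed. A model of $G$ is the same thing as a model of $H$ in which the vertex $Y$ takes as its value the pair $R=(Y_x,Y_{x'})$. **All graphical terms below refer to $H$.** For a vertex $A$ with parents $\mathrm{pa}(A)$ and spouses $\mathrm{sp}(A)$, put

$$I(A)=\{A\}\cup \mathrm{pa}(A)\cup \mathrm{sp}(A).$$

The *district* $D$ consists of $Y$ and the vertices connected to $Y$ by paths of bidirected arcs. We call $G$ *ancestral at $Y$* if no vertex of $D$ has a directed path within $D$ to one of its spouses. This holds whenever $H$ is an ancestral graph in the sense of Richardson and Spirtes (2002). It allows the arc $X\leftrightarrow Y$, and it requires nothing outside $D$.

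The *data* are the observational distribution of $(S,X,Y)$ and the experimental distributions of $(S,Y_x)$ and $(S,Y_{x'})$. By consistency,

$$P(y_x,s,x)=P(y,s,x),\qquad P(y_x,s,x')=P(y_x,s)-P(y,s,x), \tag{1}$$

and similarly for $y_{x'}$. Thus the data are equivalent to the distributions of $(W,Y_x)$ and $(W,Y_{x'})$.

## 3 Sharpness of the bounds based on stratification

### 3.1 Formulation

The quantities of interest are

$$PNS=P(y_x,y'_{x'}),\qquad PN=P(y'_{x'}\mid x,y),$$

where $P(x,y)>0$ is assumed for the latter. Put $r(w)=P(y_x|w)$ and $r'(w)=P(y_{x'}|w)$. A distribution of $R$ with these margins can give the event $(y_x,y'_{x'})$ any probability between

$$l(w)=\max\{0,\ r(w)-r'(w)\}\quad\text{and}\quad h(w)=\min\{r(w),\ 1-r'(w)\},$$

and no other. Averaging gives

$$\sum_w l(w)P(w)\ \le\ PNS\ \le\ \sum_w h(w)P(w), \tag{2}$$

$$\sum_s l(s,x)\frac{P(s,x)}{P(x,y)}\ \le\ PN\ \le\ \sum_s h(s,x)\frac{P(s,x)}{P(x,y)}. \tag{3}$$

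Substituting (1), and carrying out the sum over the two values of $X$ in (2), gives exactly equations (9) and (8) of Kuroki and Cai (2006).

We call these bounds *sharp in $G$* if, for the data of every model of $G$, each value that they allow is attained by a model of $G$ with the same data.

**Definition.** A *braid* is a sequence

$$Y=A_0\leftrightarrow A_1\leftrightarrow\cdots\leftrightarrow A_n,\qquad n\ge1,$$

in which $A_j\to A_{j-2}$ for every $j\ge2$. The diagram satisfies the *nesting criterion* if, along every braid,

$$I(A_0)\supseteq I(A_1)\supseteq\cdots\supseteq I(A_n). \tag{4}$$

**Theorem 1.** *Let $G$ be ancestral at $Y$.*

*(i) If $G$ satisfies the nesting criterion, the bounds (2) and (3) are sharp in $G$.*

*(ii) Otherwise, for every $\varepsilon>0$ there is a model of $G$ whose data have the following properties. The interval (2) contains $[\varepsilon,1/2]$ and the interval (3) contains $[\varepsilon,1]$, but every model of $G$ with these data satisfies*

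$$PNS\ge\tfrac12-\varepsilon\qquad\text{and}\qquad PN\ge1-\varepsilon .$$

The two parts are proved in Appendices A.1 and A.2.

### 3.2 Properties of the criterion

**Size of the failure.** The interval (2) never has length greater than $1/2$, so the failure in (ii) is as large as possible. The upper bounds fail in the same diagrams. Indeed, replacing $Y_{x'}$ by $1-Y_{x'}$ maps models of $G$ to models of $G$. It sends $PNS$ to $P(y_x)-PNS$ and $PN$ to $1-PN$, and it reflects the intervals in the same way. Hence sharpness of any one of the four endpoints is equivalent to the criterion.

**Positive data.** The data used for (ii) have empty cells, but this is inessential. Zhang, Tian and Bareinboim (2022) proved that the counterfactual distribution of any model can be reproduced with finite hidden variables, whose ranges are bounded in terms of the diagram and the observed ranges. The set of distributions of $(W,R)$ is therefore compact. It follows that the smallest compatible $PNS$ and $PN$ are lower semicontinuous in the data, while (2) and (3) are continuous. The gap thus persists when a little noise in each mechanism makes all cells positive.

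**Computation.** The possible extensions of a braid depend only on its last two vertices. A search over ordered pairs of spouses therefore checks (4) in $O(km)$ adjacency tests, for $k$ vertices and $m$ arcs.

**No-prevention.** Under (i), a model attaining the lower bound in (2) has $P(y'_x,y_{x'}|w)=\max\{0,r'(w)-r(w)\}$. Hence the data are compatible with the assumption $P(y'_x,y_{x'})=0$ exactly when $r(w)\ge r'(w)$ in every stratum. No further test of that assumption is possible.

**A single covariate.** Table 1 applies the criterion to the five roles of a pre-exposure covariate discussed by Kuroki and Cai (2006).

Table 1: Five Roles of a Covariate

| Role | Edges besides $X\to Y$ | Sharp? |
|---|---|---|
| Confounder | $S\to X,\ S\to Y,\ X\leftrightarrow Y$ | yes |
| Prognostic factor | $S\to Y,\ X\leftrightarrow Y$ | yes |
| No association | $X\leftrightarrow Y$ | yes |
| Instrument | $S\to X,\ X\leftrightarrow Y$ | no: $S\in I(X)\setminus I(Y)$ |
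| M-structure | $X\leftrightarrow S\leftrightarrow Y$ | no: $X\in I(S)\setminus I(Y)$ |

The last two failures have a familiar explanation. There $R$ is independent of $S$ or of $X$, so one can intersect the bounds over the levels of that variable instead of averaging them, as in Manski (1990).

**Failures without independence.** This explanation does not hold in general. Take a braid with all the arrows $A_i\to A_j$ for $i\ge j+2$, and add a covariate $Z$ that is a parent of every $A_j$ except $A_{n-1}$. For $n\ge2$, each of these variables is adjacent to $Y$, so none can be separated from $R$. Yet the last inclusion in (4) fails. Thus sharpness can depend on one missing arrow arbitrarily far along a chain of confounded covariates.

### 3.3 Diagrams that are not ancestral

For a general diagram we consider the condition

$$I(A)\subseteq I(Y)\quad\text{for every }A\in D. \tag{5}$$

**Theorem 2.** *Let $G$ be any diagram as in Section 2.*

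*(i) If (5) holds and every vertex of $D\setminus\{Y\}$ is a spouse of $Y$, the bounds (2) and (3) are sharp in $G$.*

*(ii) If (5) fails, then for every $\varepsilon>0$ there is a model of $G$ for which the lower bound in (2) is at most $\varepsilon$, while every model with the same data has $PNS\ge1/4-\varepsilon$.*

The proof is in Appendix A.3. In particular, (5) is necessary and sufficient whenever a single hidden variable may affect the whole district, whatever the arrows are.

## 4 Example

Consider the diagram with edges

$$S_1\to S_2,\qquad S_1\to Y,\qquad S_2\to Y,\qquad X\to Y,\qquad S_2\leftrightarrow X\leftrightarrow Y .$$

It is ancestral at $Y$, and it satisfies (5). However, $Y\leftrightarrow X\leftrightarrow S_2$ is a braid, and $S_1\in I(S_2)\setminus I(X)$. Table 2 gives the exact data for a hypothetical population of 10,000 subjects. They are generated by the model of Appendix A.2 with $n=2$ and $\delta=0.1$.

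Table 2: A Hypothetical Population

| $S_1$ | $S_2$ | $X$ | Subjects | With $y_x$ | With $y_{x'}$ |
|---|---|---|---|---|---|
| 0 | 0 | $x$ | 9405 | 4455 | 4950 |
| 0 | 0 | $x'$ | 495 | 495 | 0 |
| 1 | 0 | $x$ | 90 | 45 | 45 |
| 1 | 1 | $x$ | 5 | 0 | 5 |
| 1 | 1 | $x'$ | 5 | 5 | 0 |

The stratified bounds are $0.05\le PNS\le0.5$ and $0\le PN\le1$.

Call a subject *susceptible* if $S_2$ would be $1$ under $S_1=1$. Call a subject *responsive* if $R$ would be $(y,y')$ under $S_1=S_2=0$. These two properties are independent, because $S_2$ and $Y$ are not spouses. Moreover, $S_1$ is independent of the two properties and $X$ taken together.

The last three rows show that 10% of subjects are susceptible, and that every unexposed subject is susceptible. The first two rows show that 5% of subjects are unexposed, and that all of these are responsive. Hence at least half of the susceptible subjects are responsive. By independence, so are at least half of all subjects.

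Among those with $S_1=0$, exactly half have $y_x$, so all of that half are responsive. We obtain

$$PNS\ge0.495,\qquad PN\ge 4455/4500=0.99 .$$

Stratification says nothing about $PN$ here, while the diagram almost determines it. If the arrow $S_1\to X$ is added, the nesting criterion holds and $[0,1]$ becomes the sharp interval for the same data.

## 5 Conclusion

We have characterized the ancestral diagrams in which stratified analysis gives sharp bounds on the probabilities of causation. When the nesting criterion holds, no further computation can improve the bounds. When it fails, there are data for which stratification is nearly uninformative and the diagram nearly identifies the answer. A second criterion settles the diagrams in which the outcome may be confounded with every member of its district.

The remaining diagrams that satisfy (5) are not classified here, and measured mediators are outside our setting. We have also not given a general formula for the sharp bounds when the criterion fails.

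## Appendix

We use one fact repeatedly. In an acyclic model, the probability of a configuration of all vertices is the probability that every mechanism returns its prescribed value when its parents are given their prescribed values.

### A.1 Proof of Theorem 1(i)

We replace some arcs by arrows, change the mechanism of $Y$, and then remove the new arrows. Local exchanges between hidden variables and arrows were studied by Henson, Lal and Pusey (2014) and Evans (2016). Here the nesting criterion allows such exchanges throughout the district.

Write $A\prec B$ if some braid ends with $B\leftrightarrow A$, with $A$ last. This relation is generated by two rules:

- **(R1)** $A\prec Y$ for every spouse $A$ of $Y$.
- **(R2)** If $B\prec C$, $A\leftrightarrow B$ and $A\to C$, then $A\prec B$.

The criterion says that $A\prec B$ implies $I(A)\subseteq I(B)$. Put

$$\mathrm{pa}^+(B)=\mathrm{pa}(B)\cup\{A:A\prec B\},$$

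and let $H^+$ be the directed graph with these parent sets. Two spouses in $D$ are *tied* if neither precedes the other under $\prec$.

**Lemma 1.**

*(a) The relation $\prec$ has no cycle.*

*(b) If $A\prec B$, then $\mathrm{pa}^+(A)\subseteq\mathrm{pa}^+(B)$. The graph $H^+$ is acyclic.*

*(c) If $A\prec B$ and $A'$ is tied to $A$, then $A'\prec B$.*

*(d) For each $A$, any two vertices of $\{B:A\prec B\}$ are spouses.*

*Proof.* Whenever $A\prec B$ and $B\ne Y$, let $C$ be a vertex supplied by (R2). Then $C\in I(B)$. Since $A\to C$, the vertex $C$ is neither a parent nor a spouse of $A$, so $C\notin I(A)$.

(a) The vertex $Y$ precedes no vertex, so it lies on no cycle. Every step that does not end at $Y$ strictly enlarges $I(\cdot)$.

(b) Let $V\in\mathrm{pa}^+(A)$, so that $V\in I(A)\subseteq I(B)$. We have $V\neq B$, by ancestrality if $V\to A$ and by (a) if $V\prec A$. If $V$ is not a parent of $B$, it is therefore a spouse of $B$. For $B=Y$, rule (R1) gives $V\prec B$.

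For $B\ne Y$, we have $V\in I(B)\subseteq I(C)$. Now $V$ is neither $C$ nor a spouse of $C$. If $V\to A$, this follows from the path $V\to A\to C$ within $D$. If $V\prec A$, it follows from $C\notin I(A)\supseteq I(V)$. Hence $V\to C$, and (R2) gives $V\prec B$.

A shortest cycle in $H^+$ would have to use a step $A\prec B$. The vertex before $A$ would lie in $\mathrm{pa}^+(B)$, so $A$ could be skipped. Thus there is no cycle.

(c) We use induction on the length of the derivation of $A\prec B$. We have $A'\in I(A)\subseteq I(B)$ and $A'\ne B$. If $A'\to B$, then (R2) gives $A'\prec A$, contrary to the tie. So $A'\leftrightarrow B$, which settles the case $B=Y$.

Let $B\ne Y$. If $B\prec A'$, then (b) gives $A\in\mathrm{pa}^+(A')$, which is impossible for tied spouses. If $B$ and $A'$ are tied, the induction hypothesis applied to $B\prec C$ gives $A'\prec C$. Then (R2) gives $A\prec A'$, again contrary to the tie. The only remaining possibility is $A'\prec B$.

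(d) If $A\prec B$ and $A\prec B'$, then $B'\in I(A)\subseteq I(B)$, and likewise $B\in I(B')$. Two distinct vertices cannot be parents of each other, so they are spouses. $\square$

Partition $D$ into *blocks*, the connected components of the tie relation. By (R1), $\{Y\}$ is a block. By (c), the set

$$K(M)=\{B:A\prec B\}$$

is the same for every vertex $A$ of a block $M$. It is disjoint from $M$, its vertices are pairwise spouses, and each of them is a spouse of every vertex of $M$.

The blocks can be ordered so that $M$ comes before every block that meets $K(M)$, with $\{Y\}$ last. Indeed, a cycle of blocks $M_i$ with $B_{i+1}\in M_{i+1}\cap K(M_i)$ would give a cycle $B_i\prec B_{i+1}$.

Now take any model of $G$.

**Step 1: separating the blocks.** Allow the mechanisms to use their parents in $H^+$. We process the blocks other than $\{Y\}$ in order, and maintain three properties:

- The distribution of $(W,R)$ is unchanged.
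- Each hidden variable is attached to a clique of $H$.
- A hidden variable attached to a vertex of a processed block is attached only within that block.

Let $M$ be the next block, and let $U$ be the collection of hidden variables attached to its vertices. Suppose that one of them is also attached to $B\notin M$. Then $B$ is a spouse of some $A\in M$, is not tied to $A$, and is not in an earlier block. Hence $A\prec B$. So only $M$ and $K(M)$ use $U$.

For each configuration $c$ of $M\cup\mathrm{pa}^+(M)$, let $\Omega_c$ be the set of values of $U$ for which all mechanisms in $M$ agree with $c$. Introduce a new hidden variable $(U^c)_c$, independent of all others and attached to $K(M)$. Its entry $U^c$ has the distribution of $U$ given $U\in\Omega_c$, or an arbitrary distribution if this event is null.

Let every $B\in K(M)$ use $U^c$ in place of $U$, where $c$ is the actual configuration of $M\cup\mathrm{pa}^+(M)$. This is permitted because $M\cup\mathrm{pa}^+(M)\subseteq\mathrm{pa}^+(B)$ by Lemma 1(b). Then detach $U$ from $K(M)$.

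To check the distribution, fix a configuration of all vertices that extends $c$. Let $U'$ denote the other original hidden variables, and let $g(U,U')$ indicate that the mechanisms outside $M$ agree with this configuration. Its probabilities before and after the change are the two sides of

$$E\{1_{\Omega_c}(U)\,g(U,U')\}=P(U\in\Omega_c)\,E\{g(U^c,U')\}.$$

Thus all three properties are preserved.

**Step 2: choosing the coupling.** The hidden variables attached to $Y$ are now attached to no other vertex. Hence $r(w)$ and $r'(w)$ depend only on $\mathrm{pa}^+(Y)$. For any $t\in[0,1]$, we may therefore replace the mechanism of $Y$ by one that draws $R$ with these margins and with

$$P(y_x,y'_{x'}|w)=(1-t)\,l(w)+t\,h(w). \tag{6}$$

The data are unchanged. As $t$ varies, $PNS$ and $PN$ run through the whole of (2) and (3).

**Step 3: removing the new arrows.** Attach each hidden variable of a block $M$ to $K(M)$ as well. The enlarged set is still a clique of $H$.

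A vertex $B$ can now recompute every $A\prec B$, proceeding in a topological order of $H^+$. It has the hidden variables that the mechanism of $A$ used at the end of Step 2. By Lemma 1(b), each vertex of $\mathrm{pa}^+(A)$ is either a parent of $B$ in $H$ or has already been recomputed by $B$. So $B$ obtains the same value as before from its parents in $H$ and its attached hidden variables.

We have constructed a model of $G$ that has the original data and satisfies (6). $\square$

### A.2 Proof of Theorem 1(ii)

The argument locates an event among particular hidden variables by means of exact agreement between observed variables. A device of this kind was used by Fritz (2012). We pass it along the braid, one vertex at a time.

**Step 1: a shortest violation.** Choose a shortest braid $A_0,\dots,A_n$ that violates (4). Only its last inclusion fails. Choose $Z\in I(A_n)\setminus I(A_{n-1})$.

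For $i<j$, the vertex $A_j$ is an ancestor of $A_i$ within $D$ if $j-i$ is even. If $j-i$ is odd, it is $A_{i+1}$ or an ancestor of $A_{i+1}$ within $D$. Acyclicity and ancestrality therefore show that the $A_j$ are distinct, and that there is no arrow $A_i\to A_j$ with $i<j$.

We claim that $Z$ is not on the braid. Otherwise $Z=A_i$ with $i\le n-2$, since $A_{n-1}$ and $A_n$ belong to $I(A_{n-1})$. By the preceding paragraph, $A_i\leftrightarrow A_n$ and $n-i$ is odd, so $n-i\ge3$.

The inclusions that do hold give $A_{n-1}\in I(A_i)$ and, if $i\ge1$, $A_n\in I(A_{i-1})$. In both cases the first vertex is an ancestor of the second, so it is a parent. Hence

$$A_0,\dots,A_i,A_n,A_{n-1}$$

is a shorter braid. It violates (4), because $A_{n-2}\in I(A_{n-1})\setminus I(A_n)$. This contradiction proves the claim.

**Step 2: the data.** For small $\delta>0$, put

$$\delta_0=\tfrac12,\qquad\delta_1=\delta,\qquad\delta_{j+1}=\delta_j^2\quad(j\ge1).$$

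Let $T_0,\dots,T_n$ be independent binary variables with $P(T_j=1)=\delta_j$. For $j<n$, attach $T_j$ to $A_j$ and $A_{j+1}$. Attach $T_n$ to $Z$, and also to $A_n$ if these are spouses. If they are not, $Z$ is a parent of $A_n$. We can thus set

$$Y_x=T_0,\qquad Y_{x'}=1-T_0,\qquad A_j=T_{j-1}T_j\quad(1\le j\le n),\qquad Z=T_n .$$

All other covariates take a fixed value, denoted by $0$. If $X$ is one of $A_1,\dots,A_n,Z$, we code $x$ as $0$. Otherwise $X$ is an independent fair coin. In either case $P(x,y)\ge1/4-O(\delta)$. Here and below, the constants in $O(\cdot)$ depend only on $n$.

With probability $1-O(\delta)$, all of $A_1,\dots,A_n,Z$ vanish, and in the corresponding strata $r-r'=O(\delta)$. The lower bounds in (2) and (3) are therefore $O(\delta)$. Since $h=r$, the upper bounds are $1/2$ and $1$.

**Step 3: an arbitrary model with these data.** Fix such a model, and let $U_j$ be the collection of hidden variables attached to $A_j$. Let the symbol $A_0$ stand for either $Y_x$ or $1-Y_{x'}$. With either choice, the data give

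$$P(A_j=1)=\delta_j\delta_{j-1},\qquad P(A_{j-1}=A_j=1)=\delta_jP(A_{j-1}=1)\qquad(1\le j\le n). \tag{7}$$

For $j<n$, let $\tilde A_j$ be the value that $A_j$ would take if all its parents were $0$. It is a function of $U_j$. The nonconstant parents of $A_j$ are among $A_{j+2},\dots,A_n,Z$, and $A_{n-1}$ has none. Consequently

$$P(\tilde A_j\ne A_j)=O(\delta_{j+2}),\qquad \tilde A_{n-1}=A_{n-1}\ \text{ almost surely.} \tag{8}$$

Next we show that $Z$ is independent of the collection $U^-$ of hidden variables not attached to it. Consider the braid vertices that have a directed path to $Z$ through braid vertices. None is a spouse of $Z$. This follows from ancestrality if $Z\in D$, and from the definition of $D$ otherwise. Also, $A_n$ is not among them, since $Z$ is its parent or spouse.

The parents of $Z$ are therefore almost surely functions of $U^-$, and

$$P(Z=1\mid U^-)=P(Z=1\mid\mathrm{pa}(Z))=\delta_n .$$

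The last equality holds because $Z$ is independent of $(A_1,\dots,A_{n-1})$ in the data.

**Step 4: induction along the braid.** For $j=n-1,\dots,0$, we construct a function $\varphi_j$ of $U_{j+1}$, with values in $[0,1]$, such that

$$E\varphi_j=\delta_j+O(\delta_{j+1}),\qquad E\{\tilde A_j(1-\varphi_j)\}=O(\delta_{j+1}). \tag{9}$$

Start with

$$\varphi_{n-1}=P(A_n=1\mid U_{n-1})/\delta_n .$$

Since $A_n\le Z$ and $Z$ is independent of $U_{n-1}$, we have $\varphi_{n-1}\le1$. To see that it is a function of $U_n$, we distinguish two cases.

- If $Z\leftrightarrow A_n$, then $A_n$ has no nonconstant parent and is a function of $U_n$.
- Otherwise $A_n=Zf(U_n)$ for some $f$, and $Z$ is independent of $(U_{n-1},U_n)$. Then $\varphi_{n-1}=E\{f(U_n)\mid U_{n-1}\}$.

In both cases, independence of the hidden variables shows that $\varphi_{n-1}$ depends only on those common to $U_{n-1}$ and $U_n$. By (7) and (8), it satisfies (9) with no error.

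Given $\varphi_j$ with $j\ge1$, define

$$\varphi_{j-1}=\frac{E(\varphi_j\tilde A_j\mid U_{j-1})}{E\varphi_j}.$$

Because $A_{j+1}\to A_{j-1}$, these vertices are not spouses, and $U_{j+1}$ is disjoint from $U_{j-1}$. Hence $E(\varphi_j\mid U_{j-1})=E\varphi_j$, which gives $0\le\varphi_{j-1}\le1$. For the same reason, $\varphi_{j-1}$ depends only on the hidden variables common to $U_{j-1}$ and $U_j$.

By (8) and (9), both $E|\varphi_j\tilde A_j-A_j|$ and $E|\tilde A_{j-1}-A_{j-1}|$ are $O(\delta_j^2)$. Using (7), we obtain

$$E\varphi_{j-1}=\frac{\delta_j\delta_{j-1}+O(\delta_j^2)}{\delta_j+O(\delta_j^2)}=\delta_{j-1}+O(\delta_j),$$

$$E(\tilde A_{j-1}\varphi_{j-1})=\frac{\delta_jP(A_{j-1}=1)+O(\delta_j^2)}{\delta_j+O(\delta_j^2)}=E\tilde A_{j-1}+O(\delta_j).$$

This is (9) for $j-1$.

**Step 5: conclusion.** Both $E\varphi_0$ and $E\tilde A_0$ equal $1/2+O(\delta)$. Since $\tilde A_0$ is binary,

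$$E|\tilde A_0-\varphi_0|=2E\{\tilde A_0(1-\varphi_0)\}+E\varphi_0-E\tilde A_0=O(\delta).$$

The function $\varphi_0$ is the same for the two choices of $A_0$. By (8), both $Y_x$ and $1-Y_{x'}$ are therefore within $O(\delta)$ of $\varphi_0$ in mean absolute difference. Thus $P(Y_x=Y_{x'})=O(\delta)$, and

$$PNS=\tfrac12-P(y_x,y_{x'})=\tfrac12-O(\delta),\qquad PN\ge1-\frac{P(y_x,y_{x'})}{P(x,y)}=1-O(\delta).$$

Taking $\delta$ small completes the proof. $\square$

### A.3 Proof of Theorem 2

(i) The distribution of $(W,R)$ is the product of a factor for the mechanisms in $D$ and a factor for the remaining mechanisms, since the two groups use disjoint hidden variables (Tian and Pearl, 2002). Only the first factor involves $R$. Hence $r$ and $r'$ depend only on the vertices of $D\cup\mathrm{pa}(D)$ other than $Y$. By (5), these are parents or spouses of $Y$.

Attach to $Y$ every hidden variable attached to a vertex of $D$. The enlarged sets are cliques. Every parent of a spouse of $Y$ is itself a parent or spouse of $Y$, so $Y$ can recompute all its spouses in topological order. It can then draw $R$ according to (6), using fresh noise.

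(ii) We hold one vertex at a fixed value, as in the instrumental inequality (Pearl, 1995) and its extension by Evans (2012).

Take $A\in D$ and $Z\in I(A)\setminus I(Y)$. Follow a bidirected path $Y=A_0,A_1,\dots$ towards $A$, and stop at the first vertex $A_n$ with $Z\in I(A_n)$. Then $n\ge1$, and $Z$ is not among $A_0,\dots,A_n$.

Let $T_0,\dots,T_{n-1}$ be independent fair bits attached to the successive arcs. Let $Z$ be an independent bit with $P(Z=1)=\delta$. It is available to $A_n$ through an arrow or a shared hidden variable. With $\oplus$ denoting addition modulo 2, set

$$Y_x=T_0=1-Y_{x'},\qquad A_j=T_{j-1}\oplus T_j\quad(1\le j<n),\qquad A_n=ZT_{n-1}.$$

Treat the other variables as in A.2. When $Z=0$ we have $r=r'$, so the lower bound in (2) is at most $\delta$.

Now take any model with these data. Write $B=(A_1,\dots,A_{n-1})$, which takes $m=2^{n-1}$ values. On the event $\{Z=1,A_n=0\}$, the data force both $Y_x$ and $1-Y_{x'}$ to equal the parity of $B$. Hence $Y_x\ne Y_{x'}$ on this event.

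Let $\tilde B$ and $\tilde R$ be the values obtained by holding $A_n$ and the constant covariates at $0$. They agree with $B$ and $R$ when $A_n=0$. Since $Z\notin I(A_j)$ for $j<n$, they are independent of the hidden variables attached to $Z$.

Let $\Theta$ be the event that the two entries of $\tilde R$ differ. Let $\pi(b)$ be the probability that the mechanism of $Z$ returns $1$ at $B=b$, $A_n=0$. Then, for each of the $m$ values $b$,

$$\frac{\delta}{2m}=P(Z=1,A_n=0,B=b)\le\pi(b)\,P(\Theta,\tilde B=b). \tag{10}$$

If the mechanism of $Z$ returns $1$ at $(\tilde B,0)$, then $Z=1$. This is immediate when $A_n=0$, and $A_n=1$ implies $Z=1$ in the data. Moreover, $P(\tilde B=b)\ge P(B=b,Z=0)=(1-\delta)/m$. Therefore

$$\delta\ge\frac{1-\delta}{m}\sum_b\pi(b).$$

By (10) and the Cauchy-Schwarz inequality,

$$P(\Theta)\ge\frac{\delta}{2m}\sum_b\frac1{\pi(b)}\ge\frac{\delta m}{2\sum_b\pi(b)}\ge\frac{1-\delta}{2}.$$

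Hence $P(Y_x\ne Y_{x'})\ge P(\Theta)-P(A_n=1)\ge1/2-\delta$. Since $P(y_x)=P(y_{x'})$, the $PNS$ is half of this probability, and so it is at least $1/4-\delta/2$. $\square$
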